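# COMPRESSIVE SAMPLING OF RANDOM-SIGN SIGNALS WITH SCRAMBLED SPARSE TRANSFORMS: AN ADDITIVE BOUND IN EVERY ORTHONORMAL BASIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper analyzes the structurally random sampler that randomly permutes a signal of length $n$, applies an orthonormal seed matrix and keeps $m$ random outputs. The seed has entries at most $1/\sqrt s$ in magnitude and obeys a row-sum bound, which is automatic for blocks of size at most $\sqrt n$. The signal is $k$-sparse in an arbitrary orthonormal basis, with an arbitrary fixed support and independent random signs. We prove three results. (i) From noiseless data, $l_1$ minimization is exact with probability $1-\delta$ once $m\ge C[k\log(en/k)+(n/s)\log^7(n/\delta)]$. The earlier bound was proportional to the product of $k$ and $n/s$. (ii) At a fixed sampling rate, Hadamard blocks of polylogarithmic size therefore recover a number of coefficients proportional to $n$, using $O(n\log\log n)$ operations at the encoder. (iii) For Hadamard blocks, the term $n/s$ is necessary. Without the permutation, or without the random signs, order $\min(n,kn/s)$ measurements are necessary in the worst case.

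*Index Terms*— Compressive sampling, structurally random matrices, block Hadamard transform, basis pursuit, martingales

## 1. INTRODUCTION

A compressive sampling system should take few measurements, compute them quickly, and work without knowing the basis in which the signal is sparse. Three families of matrices have been studied with these aims.

The first family is Gaussian. It works in every basis, and $l_1$ minimization needs on the order of $k\log(en/k)$ of its rows [4, 5]. These matrices are dense and slow to apply.

The second family consists of random rows of an orthonormal matrix. If its entries in the sparsifying basis are $O(1/\sqrt n)$, then $O(k\log n)$ rows suffice [6, 7]. Chen et al. recently removed this logarithm at fixed sampling rates [8], and then located the exact threshold [9]. Their theorems require a random support and a matrix spread over order $n$ coordinates.

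The third family, the structurally random matrices of Do, Tran and Gan [1], randomizes the signal before a fast and possibly very sparse transform. For rows with about $s$ entries of size $1/\sqrt s$, and signals with random signs, their main theorem requires
$$m\ge C\,\frac{kn}{s}\,\log n\,\log(n/\delta).$$
For random supports they state the bound $C(k+(n/s)\sqrt k\log^{3/2}n)\log(n/\delta)$. The coherence estimates of the journal version [2] still lose the factor $n/s$ for general bases. Bounds for block diagonal sub-Gaussian matrices also depend on the basis [11]. The displayed condition cannot be met when $k\ge s$, although scrambled blocks of size 32 perform well on large images [1, 3].

We show that, for the permutation model of [1] and its random-sign signals, the product of $k$ and $n/s$ can be replaced by a sum whose first term has the Gaussian order. The basis and the support are arbitrary, and all sampling rates are covered. The seed needs only an entry bound and a mild row-sum bound. Unlike [8], we do not treat all sign patterns, and Section 4 shows that this is impossible here. Unlike [9], we do not determine the leading constant.

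Section 2 proves three coherence estimates. Section 3 derives exact reconstruction from them. Section 4 specializes to Hadamard blocks and gives lower bounds, and Section 5 lists open questions.

## 2. COHERENCE OF SCRAMBLED SPARSE MATRICES

### 2.1. Basic Definitions

All matrices are real, $n\ge2$ and $0<\delta\le1/2$. The letters $C,c$ denote positive absolute constants. Put
$$\lambda=C_0\log(n/\delta),\qquad \zeta=e^{-\lambda/2},$$
where $C_0$ is a large absolute constant. An event is *likely* if it fails with probability at most $\zeta$. An intersection of $O(n^2\lambda)$ events, each failing with probability at most $2e^{-\lambda}$, is likely.

**Definition 2.1.1:** Let $F$ be a fixed $n\times n$ orthonormal seed matrix and $P$ a uniformly random permutation matrix. Set $\Phi=FP$. The sensing matrix consists of the rows of $\Phi$ in an independent, uniformly random set $\Omega$ of size $m\le n$. This is the global randomization model of [1].

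**Definition 2.1.2:** Let $U$ be orthonormal, let $U_T$ be its columns indexed by $T$, and put $Q=U_TU_T^\top$. The pair $(U,T)$ is *$(\kappa,\eta)$-incoherent* if, for all $j,l$ and all $i\ne l$,
$$U_{lj}^2\le\eta,\qquad Q_{ll}\le\kappa,\qquad Q_{il}^2\le\kappa\eta .$$

The first two conditions bound the mutual and the cumulative coherence. The third is what permits the Gaussian order of measurements.

We use the following concentration inequality. Let the entries of a random vector $x$ lie in an interval of length $H$. Suppose that they are independent [12], or that $x$ is a uniformly random rearrangement of a fixed vector [13, Theorem 3.1]. Then every convex 1-Lipschitz function $\varphi$ satisfies
$$\mathbb P(|\varphi(x)-\mathbb E\varphi(x)|\ge tH)\le2e^{-ct^2}.\tag{1}$$

### 2.2. Problem Formulation and Main Result

**Assumption 2.2.1:** For some $1\le s\le n$ and all $l,i$,
$$|F_{li}|\le1/\sqrt s,\qquad \Big|\sum_jF_{lj}\Big|\le\sqrt{2\lambda n/s}.$$

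The second bound follows from the first if each row has at most $\sqrt n$ nonzero entries. Indeed, then $s\le\sqrt n$ and each row sum is at most $n^{1/4}$. For any other seed obeying the first bound, the second is likely after independent random sign flips of the columns, by Hoeffding's inequality. These flips are the local randomization of [1].

**Theorem 2.2.1:** Under Assumption 2.2.1, fix any orthonormal $\Psi$ and any set $T$ of size $k$. It is likely that $(\Phi\Psi,T)$ is $(\kappa_0,\eta)$-incoherent with
$$\kappa_0=C\Big(\frac kn+\frac\lambda s\Big),\qquad \eta=\frac{C\lambda}{s}.$$

**Proof:** Write $U=\Phi\Psi$, and let $F_l$ be row $l$ of $F$, viewed as a column vector. Let $V$ have $d$ orthonormal columns. Let $f$ be $F_l$, or $F_i\pm F_l$ with $i\neq l$.

Let $f^\circ$ be the component of $f$ orthogonal to the all-ones vector $\mathbf 1$. The row-sum bound gives $\|f-f^\circ\|_2\le2\sqrt{2\lambda/s}$. By symmetry, the covariance of $P^\top f^\circ$ is $\|f^\circ\|_2^2(I-\mathbf 1\mathbf 1^\top/n)/(n-1)$. Hence
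$$\mathbb E\|V^\top P^\top f^\circ\|_2^2=\nu^2\|f^\circ\|_2^2,\qquad \nu^2=\frac{d-\|V^\top\mathbf 1\|_2^2/n}{n-1}\le\frac{2d}n .$$
The number $\nu$ does not depend on $f$.

Apply (1) to this norm with $H=4/\sqrt s$. Its variance is at most $C/s$, so its mean is within $C/\sqrt s$ of $\nu\|f^\circ\|_2$. Therefore, except with probability $2e^{-\lambda}$,
$$\big|\,\|V^\top P^\top f\|_2-\nu\|f\|_2\big|\le\Delta:=C\sqrt{\lambda/s}.$$

Taking $V$ to be one column of $\Psi$ gives $|U_{lj}|\le\sqrt{2/n}+\Delta$. Taking $V=\Psi_T$ gives $\sqrt{Q_{ll}}\le\nu+\Delta$. Finally, both $F_i\pm F_l$ have norm $\sqrt2$, so polarization gives $|Q_{il}|\le\Delta(\sqrt2\nu+\Delta)$. A union bound finishes the proof. ∎

## 3. COMPRESSIVE SAMPLING USING SCRAMBLED SPARSE MATRICES

Let the signal be $\Psi\alpha$ and write $U=\Phi\Psi$. Reconstruction is *exact* if $\alpha$ is the unique solution of
$$\min\|z\|_1\quad\text{subject to}\quad (Uz)_\Omega=(U\alpha)_\Omega .$$

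**Assumption 3.1:** The support of $\alpha$ is a fixed set $T$ of size $k\ge1$. Its sign vector $\sigma$ is uniform on $\{\pm1\}^T$ and independent of the sensing matrix. The magnitudes are arbitrary.

**Theorem 3.1:** (*Non-uniform exact reconstruction in every basis*) Under Assumptions 2.2.1 and 3.1, for every fixed orthonormal $\Psi$, reconstruction is exact with probability at least $1-\delta$ if
$$m\ge C\Big[k\log\frac{en}k+\frac ns\log^7\frac n\delta\Big].\tag{2}$$
The same conclusion holds if
$$m\ge C\Big[k\log\frac n\delta+\frac ns\log^3\frac n\delta\Big].\tag{3}$$

**Theorem 3.2:** (*Random rows of a fixed matrix*) Let $(U,T)$ be a fixed $(\kappa_0,\eta)$-incoherent pair with $\kappa_0\le1$, and put $p=m/n$. Under Assumption 3.1, reconstruction from $m$ uniformly random rows of $U$ is exact with probability at least $1-\delta/2$ in each of the following cases:

- **Case I:** $p\ge C[\kappa_0\log(e/\kappa_0)+\eta\lambda^6]$.
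- **Case II:** $p\ge C[\kappa_0\lambda+\eta\lambda^2]$.

The first term of (2) cannot be improved by a sampler that does not know $\Psi$. If $\Psi$ is Haar distributed, the null space is uniformly distributed. Hence in some basis the sampler does no better than a Gaussian matrix, which needs this order [4, 5].

Bound (3) is the easier one, and for $s=n$ it has the form of Romberg's bound for random convolution [10]. When $\delta$ is an inverse power of $n$ and $k\ge\log n$, it is at most a constant times either bound of [1].

The proof spends the measurements in independent batches, as in the golfing scheme [14, 7]. Passing only the large entries of a residual to later batches is an idea used in [8]. The new difficulty is that a sparse transform requires the residual to be small *locally*, and this must survive each change of basis. We achieve it by freezing a coordinate when it becomes large, a device familiar from discrepancy theory [15]. The excess then remains a martingale. The final symmetrization follows the approach to sampling $l_1$ norms in [16].

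**Proof of Theorem 3.1:** Condition on the event of Theorem 2.2.1. Since $m\le n$, either hypothesis forces $\kappa_0\le1$. Also
$$\kappa_0\log(e/\kappa_0)\le C(k/n)\log(en/k)+C\lambda^2/s.$$
Thus (2) implies Case I and (3) implies Case II. The failure probability is at most $\zeta+\delta/2\le\delta$. ∎

**Proof of Theorem 3.2:** The proof has six steps.

### (i) A criterion for exact reconstruction

Let $\varepsilon$ be a small absolute constant. Constants $C$ in the estimates below do not depend on $\varepsilon$. The constant in the hypothesis is chosen last. Define
$$\kappa=\frac{\varepsilon^2p}{\log(e/p)}\ \text{ in Case I},\qquad \kappa=\frac{\varepsilon^2p}{\lambda}\ \text{ in Case II},\qquad \beta=17\sqrt\kappa .$$
Then $\kappa_0\le\kappa\le1/2$, so the pair is $(\kappa,\eta)$-incoherent. Moreover,
$$\eta\le c_1p/\lambda^6\ \text{ in Case I},\qquad \eta\lambda\le\kappa\ \text{ in Case II},\tag{4}$$
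where $c_1$ is as small as we wish in terms of $\varepsilon$.

For a set $R$ of rows, define
$$K(R)=\{w:\ w_R=0,\ \|w\|_1\le1,\ \|U_{T^c}^\top w\|_1\le\beta\},\qquad N_R(y)=\max_{w\in K(R)}\langle y,w\rangle .$$
The seminorm $N_R$ decreases as $R$ grows and vanishes on vectors supported in $R$. It satisfies
$$N_R(U_{T^c}a)\le\beta\|a\|_\infty,\qquad N_R(b)\le\|b\|_\infty.\tag{5}$$

Reconstruction from any $\Omega\supseteq R$ is exact if both of the following hold:

- **(A)** No $w\in K(R)$ has $\|w\|_1=1$.
- **(B)** $N_R(U_T\sigma)<\beta$.

To see this, let $z\ne0$ be such that $w=Uz$ vanishes on $R$. By (A), $\|z_{T^c}\|_1>\beta\|w\|_1>0$. Hence $\beta w/\|z_{T^c}\|_1\in K(R)$, and (B) gives $|\langle\sigma,z_T\rangle|<\|z_{T^c}\|_1$. Consequently
$$\|\alpha+z\|_1\ge\|\alpha\|_1+\langle\sigma,z_T\rangle+\|z_{T^c}\|_1>\|\alpha\|_1 .$$

### (ii) Batches and resampling

Let $L=\lceil3\log\lambda\rceil$. Draw independent batches of i.i.d. uniform row indices. Batch $\ell\in\{1,\dots,L\}$ has $\lceil m/(8\ell^2)\rceil$ draws, and batches $0$ and $L+1$ have $\lceil m/8\rceil$ draws each.

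Since $\eta\ge1/n$, the hypothesis gives $m\ge C\lambda^2$, so there are at most $m$ draws in all. Their union $R$ can be completed at random to a uniform $m$-set $\Omega$. For $0\le\ell\le L$, let $R_\ell$ be the union of the batches numbered above $\ell$, and write $N_\ell=N_{R_\ell}$.

Let $Q^\circ=Q-\operatorname{diag}Q$. Let $\mathcal W$ consist of the $2n$ weight vectors $(U_{lj}^2)_l$ and $((Q^\circ_{il})^2/\kappa)_l$. Each has total mass at most 1 and entries at most $\eta$. Write $\omega(S)=\sum_{l\in S}\omega_l$, and measure the local size of a vector by
$$|\rho|_{\mathcal W}=\max_{\omega\in\mathcal W}\Big(\sum_l\omega_l\rho_l^2\Big)^{1/2}.$$

Given a fixed vector $\rho$ and a batch $l_1,\dots,l_h$, put $q=h/n$ and
$$Y_t=q^{-1}\xi_t\rho_{l_t}e_{l_t},\qquad r_t=Y_t-\mathbb EY_t,\qquad r=\sum_tr_t .$$
Here either all $\xi_t=-1$, or the $\xi_t$ are independent random signs. We call $r$ the *resampling* of $\rho$. With the first choice, $r-\rho$ is supported on the batch. All estimates below hold for both choices.

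Set $\tilde r_t=(I-\operatorname{diag}Q)^{-1}r_t$ and $\tilde r=\sum_t\tilde r_t$. Since $U_{T^c}U_{T^c}^\top=I-Q$,
$$r=U_{T^c}U_{T^c}^\top\tilde r+Q^\circ\tilde r.\tag{6}$$
Since $Q_{ll}\le1/2$, every fixed vector $y$ and matrix $B$ satisfy
$$\mathbb E\langle y,\tilde r_t\rangle^2\le\frac4{qh}\sum_ly_l^2\rho_l^2,\qquad \|B\tilde r_t\|_2\le\frac4q\|\rho\|_\infty\max_l\|Be_l\|_2.\tag{7}$$

**Proposition 3.1:** It is likely that, for every row set $R'$,
$$N_{R'}(r)\le C\sqrt\kappa\,\Big(|\rho|_{\mathcal W}\sqrt{\lambda/q}+\|\rho\|_\infty\lambda\sqrt\eta/q\Big).$$

*Proof.* Let $y$ be a column of $U$ or of $Q^\circ/\sqrt\kappa$, so that $(y_l^2)_l\in\mathcal W$. By (7) and Bernstein's inequality, $|\langle y,\tilde r\rangle|$ is at most $C$ times the bracket, except with probability $2e^{-\lambda}$. Now use (5) and (6). ∎

This is enough for Case II. Steps (iii)–(v) are needed only for Case I.

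### (iii) Few coordinates of a martingale become large

Write $\mathbb E_{t-1}$ for expectation given the past.

**Proposition 3.2:** Let $X_t=D_1+\dots+D_t$, $0\le t\le h$, be a vector martingale, and let $v,\Lambda\ge1$. Suppose that, for all $t,i$ and all $\pi\ge0$ with $\sum_i\pi_i\le1$ and $\max_i\pi_i\le\Lambda\eta$,
$$|D_t(i)|\le\frac1v,\quad \mathbb E_{t-1}D_t(i)^2\le\frac vh,\quad \sum_i\pi_i|D_t(i)|\le\frac1{2\lambda},\quad \mathbb E_{t-1}\langle\pi,D_t\rangle^2\le\frac1{\lambda h}.$$
Let $\omega\ge0$ be fixed, with mass at most 1 and entries at most $\eta$. Then, except with probability $2e^{-\lambda}$,
$$\omega\{i:\max_t|X_t(i)|>v+\log\Lambda\}\le220/\Lambda .$$

*Proof.* Let $M_t(i)$ be the process $\exp(X_t(i)-vt/h)$, stopped when it first exceeds $\Lambda$. Put $Z_t=1+\sum_i\omega_iM_t(i)$.

At step $t$, take $\pi_i=\omega_iM_{t-1}(i)/Z_{t-1}$ for coordinates not yet stopped, and $\pi_i=0$ for the others. This $\pi$ is determined by the past and satisfies the stated constraints. The inequalities $e^x\le1+x+x^2$ for $x\le1$, and $e^{v/h}\ge1+v/h$, give
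$$\frac{Z_t}{Z_{t-1}}\le1+g_t,\qquad g_t=e^{-v/h}\sum_i\pi_i\big(D_t(i)+D_t(i)^2-\mathbb E_{t-1}D_t(i)^2\big).$$

We have $\mathbb E_{t-1}g_t=0$ and $g_t\le1/\lambda$. The sum $\sum_i\pi_iD_t(i)^2$ is at most $1/(2v\lambda)$ and has conditional mean at most $v/h$. Hence $\mathbb E_{t-1}g_t^2\le3/(\lambda h)$, and $\mathbb E_{t-1}e^{\lambda g_t}\le e^{3\lambda/h}$.

It follows that $\mathbb EZ_h^\lambda\le(2e^3)^\lambda$. Thus $Z_h\le2e^4<110$, except with probability $e^{-\lambda}$. A coordinate that ever exceeds $v+\log\Lambda$ has $M_h(i)>\Lambda$, so these coordinates have mass at most $110/\Lambda$. Repeat the argument for $-X$. ∎

### (iv) One batch produces a regular residual

Call a vector $b$ *regular* if $\|b\|_\infty\le\lambda$ and
$$\omega\{l:|b_l|>u\}\le e^{-u}\qquad(\omega\in\mathcal W,\ u=1,\dots,L).$$

**Proposition 3.3:** In Case I, let $1\le\ell\le L$, $\|\rho\|_\infty\le1$, $|\rho|_{\mathcal W}\le\ell^{-4}$ and $q\ge p/(8\ell^2)$. It is likely that
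$$r=U_{T^c}a+96\,\varepsilon\ell^{-3}\,b,\qquad \beta\|a\|_\infty\le C\sqrt\varepsilon\,\ell^{-2},$$
with $b$ regular. The vectors $a,b$ are determined by $\rho$, the batch and the $\xi_t$.

*Proof.* We apply Proposition 3.2 twice. Both times we use $\|\pi\|_2^2\le\Lambda\eta$, and the fact that any fixed power of $L$ is $O(\sqrt\lambda)$.

*Freezing.* Put
$$\gamma=\varepsilon^2p\,\ell^{-8},\qquad \Lambda=220/\gamma,\qquad v=\log\Lambda,\qquad \mu=\tfrac12\ell^4\sqrt{qv}.$$
Since $p\ge1/n$, we have $v=O_\varepsilon(\lambda)$. Let $X$ have increments $D_t=\mu U_{T^c}^\top\tilde r_t$. By (7),
$$|D_t(j)|\le6\ell^5\sqrt{v\eta/p},\qquad \mathbb ED_t(j)^2\le\frac vh,\qquad \mathbb E\langle\pi,D_t\rangle^2\le\frac{220\,\ell^{16}v\eta}{\varepsilon^2ph}.$$
By (4), the first bound is at most $\min\{1/v,1/(2\lambda)\}$ and the last is at most $1/(\lambda h)$.

Apply Proposition 3.2 with the weights $(U_{lj}^2)_{j\in T^c}$, for each row $l$. It is likely that the set $S=\{j:\max_t|X_t(j)|>2v\}$ satisfies
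$$\sum_{j\in S}U_{lj}^2\le\gamma\quad\text{for every }l.\tag{8}$$

Let $S_t\subseteq S$ be the set of coordinates whose magnitude exceeded $2v$ before step $t$. Define $a_j=\mu^{-1}\sum_{t:\,j\notin S_t}D_t(j)$. Then
$$\|a\|_\infty\le(2v+1)/\mu\le17\ell^{-3}\sqrt{v/p}.$$
Since $v\le\log(e/p)\log(220\ell^8/\varepsilon^2)$, this gives $\beta\|a\|_\infty\le C\sqrt\varepsilon\,\ell^{-2}$.

*The residual.* By (6),
$$r-U_{T^c}a=\sum_tB_t\tilde r_t,\qquad B_t=Q^\circ+\Pi_t,\qquad \Pi_t=U_{S_t}U_{S_t}^\top.$$
Replace $\Pi_t$ by zero whenever one of its diagonal entries exceeds $\gamma$. This changes nothing on the event (8).

Now $\Pi_t$ is an orthogonal projection determined by the past, with diagonal at most $\gamma$. Its entries and squared column norms are therefore at most $\gamma$. Using also $\|Q^\circ\|\le1$ and $\kappa\le\varepsilon^2p$, we always have
$$\|B_t\|\le2,\qquad |B_t(i,l)|\le\sqrt{\kappa\eta}+\gamma,\qquad \|B_te_l\|_2\le2\varepsilon\sqrt p,$$
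$$\sum_lB_t(i,l)^2\rho_l^2\le2\kappa\ell^{-8}+2\gamma\le4\gamma .$$

Let $X'$ be the martingale with increments $D'_t=B_t\tilde r_t/(12\varepsilon\ell^{-3})$. Fix $u\in\{1,\dots,L\}$ and take the parameters $v'=1$ and $\Lambda'=220e^u\le600\lambda^3$. By (7) and the Cauchy–Schwarz inequality,
$$|D'_t(i)|\le3\big(\ell^5\sqrt{\eta/p}+\varepsilon\big),\qquad \mathbb E_{t-1}D'_t(i)^2\le\frac1h,$$
$$\sum_i\pi_i|D'_t(i)|\le6\ell^5\sqrt{\Lambda'\eta/p},\qquad \mathbb E_{t-1}\langle\pi,D'_t\rangle^2\le\frac{\ell^8\Lambda'\eta}{\varepsilon^2ph}.$$
By (4), $\Lambda'\eta/p\le600c_1\lambda^{-3}$, so the hypotheses of Proposition 3.2 hold.

Since $1+\log\Lambda'\le8u$, each $\omega\in\mathcal W$ satisfies $\omega\{|X'_h|>8u\}\le e^{-u}$, except with probability $2e^{-\lambda}$. The first two bounds on $D'_t$ also give $\mathbb Ee^{\pm X'_h(i)}\le e$. Hence $|X'_h(i)|\le\lambda+1$, except with probability $2e^{-\lambda}$. Take $b=X'_h/8$, and a union bound over all the events used. ∎

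### (v) Regular vectors have bounded seminorm

**Proposition 3.4:** In Case I, let $0\le\ell\le L$ and let $b$ be a fixed regular vector. Then $N_\ell(b)\le\ell+2$, except with probability $(2^{L-\ell+1}-1)\zeta$.

*Proof.* We use downward induction on $\ell$. Let $b^{[u]}=\operatorname{sgn}(b)(|b|-u)_+$, taken entrywise, and decompose
$$b=(b-b^{[\ell+1]})+\sum_{u=\ell+1}^{L}(b^{[u]}-b^{[u+1]})+b^{[L+1]}.$$
For $\ell=L$ the middle sum is empty, so no induction hypothesis is needed. All resamplings in this proof use $\xi_t=-1$.

The first term has seminorm at most $\ell+1$, by (5).

The last term has entries at most $\lambda$ and local size at most $\lambda e^{-L/2}\le\lambda^{-1/2}$. Resample it with batch $L+1$, which does not change its seminorm $N_\ell$. Proposition 3.1 and (4) give the likely bound
$$N_\ell(b^{[L+1]})\le C\sqrt\kappa\,(p^{-1/2}+\lambda^2\sqrt\eta/p)\le C\varepsilon .$$

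Layer $u$ of the middle sum has entries at most 1 and local size at most $e^{-u/2}\le76u^{-4}$. Divide it by 76, resample it with batch $u$, and apply Proposition 3.3 with index $u$. The resulting regular vector $b'$ is independent of $R_u$. The induction hypothesis gives $N_\ell(b')\le N_u(b')\le u+2$.

Adding the contributions,
$$N_\ell(b)\le\ell+1+C\varepsilon+76\sum_{u\ge1}\big(C\sqrt\varepsilon\,u^{-2}+96\varepsilon u^{-3}(u+2)\big)\le\ell+2$$
for small $\varepsilon$. The failure probability is at most $\zeta+\sum_{u=\ell+1}^L2^{L-u+1}\zeta=(2^{L-\ell+1}-1)\zeta$. ∎

### (vi) Verification of the criterion

*Condition (B).* Put $y=U_T\sigma$. Hoeffding's inequality gives $\mathbb P(|y_l|>t)\le2e^{-t^2/(2\kappa)}$. For $\omega\in\mathcal W$ and $u=0,\dots,L$, define
$$f_{\omega,u}(\sigma)=\Big(\sum_l\omega_l\big(|y_l|-4u\sqrt\kappa\big)_+^2\Big)^{1/2}.$$
This function is convex and $\sqrt\eta$-Lipschitz. Integrating the tail gives $\mathbb Ef_{\omega,u}^2\le4\kappa e^{-8u^2}$. By (1), it is likely that
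$$\|y\|_\infty\le\sqrt{2\kappa\lambda},\qquad f_{\omega,u}\le2\sqrt\kappa\,e^{-4u^2}+C\sqrt{\eta\lambda}\quad\text{for all }\omega,u.\tag{9}$$
Condition on such a $\sigma$, which is independent of the batches.

In Case I, (4) and $\log(e/p)\le\lambda$ give $\eta\lambda/\kappa\le c_1\varepsilon^{-2}\lambda^{-4}$. For $1\le u\le L$ it follows that
$$\omega\{|y|>8u\sqrt\kappa\}\le\frac{f_{\omega,u}^2}{16\kappa}\le\frac12e^{-8u^2}+\frac{C\eta\lambda}\kappa\le e^{-u}.$$
Thus $y/(8\sqrt\kappa)$ is regular. Proposition 3.4 gives $N_R(y)\le N_0(y)\le16\sqrt\kappa<\beta$.

In Case II, (9) with $u=0$ and (4) give $|y|_{\mathcal W}\le C\sqrt\kappa$. Resample $y$ with batch $L+1$ and $\xi_t=-1$. Proposition 3.1 gives
$$N_R(y)\le C\sqrt\kappa\,\sqrt{\kappa\lambda/p}\,\big(1+\lambda\sqrt{\eta/p}\big)\le C\varepsilon\sqrt\kappa<\beta .$$

In both cases (B) fails with probability at most $2^{L+1}\zeta$.

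*Condition (A).* Resample $\rho=\mathbf 1$ with batch 0 and random signs, so that $r=q^{-1}\sum_t\xi_te_{l_t}$.

In Case I, apply Proposition 3.3 with index 1, and then Proposition 3.4 with index 0. This gives $N_0(r)\le C\sqrt\varepsilon+192\varepsilon$. In Case II, Proposition 3.1 gives $N_0(r)\le C\varepsilon$. Hence
$$\mathbb P(N_0(r)>1/8)\le2^{L+1}\zeta.$$
Also $N_0(r)\le\|r\|_\infty\le n$ always.

The set $K(R_0)$ is independent of batch 0. Put
$$Z=\max_{w\in K(R_0)}\Big|\,\|w\|_1-q^{-1}\sum_t|w_{l_t}|\,\Big|.$$
For each fixed $w$, the sampled term has mean $\|w\|_1$. If (A) fails, then $Z\ge1$.

For any convex nondecreasing $G\ge0$, symmetrization [17, Lemma 2.3.1] and the contraction principle [18, Theorem 4.12] give, in turn,
$$\mathbb EG(Z)\le\mathbb EG\Big(\frac2q\max_{w\in K(R_0)}\Big|\sum_t\xi_t|w_{l_t}|\Big|\Big)\le\mathbb EG(4N_0(r)).$$
Taking $G(x)=(x-1/2)_+$ yields $\mathbb P(Z\ge1)\le8n\,2^{L+1}\zeta$.

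The total failure probability is at most $Cn\lambda^3e^{-\lambda/2}$, which is below $\delta/2$ when $C_0$ is large. This proves Theorem 3.2. ∎

## 4. RESULTS FOR BLOCK HADAMARD MATRICES

Let $F$ be block diagonal with normalized $s\times s$ Walsh–Hadamard blocks, as in the experiments of [1, 3]. Applying $\Phi$ or its transpose costs $O(n\log 2s)$ operations.

Fix the sampling rate $p$, let $n$ be large, and take $\delta=1/n$. By (2), blocks of size $s=O(p^{-1}\log^7n)$ suffice for random-sign signals with $k\le cm/\log(e/p)$, in any fixed basis and on any fixed support. The encoder then uses $O(n\log\log n)$ operations. The next result shows which ingredients are necessary.

**Theorem 4.1:** For this seed, with or without random sign flips of its columns, the following hold.

1. If the permutation is omitted, then for $\Psi=I$ and some support, the probability of exact reconstruction is at most $(m/n)(1+s/k)$.
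2. If the permutation is kept but the signs of $\alpha$ are prescribed, the same upper bound holds for some $\Psi$ and some $k$-sparse $\alpha$.
3. With both the permutation and random signs, and $\Psi=I$, the probability is at most $ms/n$. It tends to zero as $n\to\infty$ if $k\ge\theta n$ for a fixed $\theta\in(0,1)$, $m\le n/2$, and $s$ is a power of 4 with $\sqrt s\le\log n/(2\log(8/\theta))$.

**Proof:** If a nonzero null vector $z$ is supported in $T$, then $\|\alpha+tz\|_1$ is affine near $t=0$, and reconstruction is not exact. The number $d$ of sampled rows in a block chosen independently of $\Omega$ has mean $ms/n$. Column signs do not affect the arguments.

*Part 1.* Let $T$ contain $\min(k,s)$ coordinates of one block. Exact reconstruction requires $d\ge\min(k,s)$ in that block. Apply Markov's inequality.

*Part 2.* Let $T=\{1,\dots,k\}$ and $\alpha=\mathbf 1_T$. Let $\Psi=\operatorname{diag}(O,I_{n-k})$, where $O$ is orthonormal and $O\mathbf 1=\sqrt k\,e_1$.

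If $\alpha$ is optimal, there is a vector $y$ supported in $\Omega$ such that $U^\top y$ equals 1 on $T$ and has entries of magnitude at most 1. Then $\Phi^\top y=\Psi U^\top y$ has first entry $\sqrt k$, and all its other entries have magnitude at most 1.

Let $y'$ be the part of $y$ in the block that receives coordinate 1. Orthogonality of that block gives $\|y'\|_2^2\le k+s$. The Cauchy–Schwarz inequality gives $k\le(d/s)\|y'\|_2^2$. Hence $d\ge ks/(k+s)$, and Markov's inequality applies.

*Part 3.* The block receiving a given element of $T$ must have $d\ge1$. This proves the first claim.

The second uses the Dirac comb [19]. Put $t=\sqrt s$ and write the block as $H_t\otimes H_t$. Both $\mathbf 1\otimes e_1$ and its transform have exactly $t$ nonzero entries. Reconstruction fails if, in some block, the permuted support contains those $t$ inputs and none of those $t$ outputs is sampled.

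Outside an event of probability $o(1)$, the permuted support and the unsampled rows can be coupled to contain independent Bernoulli sets of densities $\theta/2$ and $1/4$. For these sets, the obstruction occurs independently in each of the $n/s$ blocks, with probability $(\theta/8)^t\ge n^{-1/2}$. Since $\sqrt n/s\to\infty$, it occurs somewhere with probability tending to one. ∎

## 5. CONCLUSIONS AND FUTURE WORKS

For random-sign signals and a scrambled seed obeying Assumption 2.2.1, sparsity of the transform costs only an additive number of measurements. This cost is $n/s$ up to logarithmic factors, whatever the basis and the support. For Hadamard blocks, the cost becomes multiplicative if either the permutation or the random signs are removed.

The logarithmic exponent remains open. At a fixed sampling rate of at most $1/2$ and a small linear sparsity, the least sufficient Walsh–Hadamard block size lies between orders $\log^2n$ and $\log^7n$. The constants here are not optimized, so the theorem does not certify a particular size such as 32. Robustness to measurement noise and the exact leading constant for small blocks are also left open.

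## 6. REFERENCES

[1] T. T. Do, T. D. Tran, and L. Gan, "Fast compressive sampling with structurally random matrices," *Proc. IEEE ICASSP*, 2008.

[2] T. T. Do, L. Gan, N. H. Nguyen, and T. D. Tran, "Fast and efficient compressive sensing using structurally random matrices," *IEEE Trans. Signal Processing*, vol. 60, 2012.

[3] L. Gan, T. T. Do, and T. D. Tran, "Fast compressive imaging using scrambled block Hadamard ensemble," *Proc. EUSIPCO*, 2008.

[4] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[5] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Information and Inference*, vol. 3, 2014.

[6] E. Candès and J. Romberg, "Sparsity and incoherence in compressive sampling," *Inverse Problems*, vol. 23, 2007.

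[7] E. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Information Theory*, vol. 57, 2011.

[8] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557.

[9] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[10] J. Romberg, "Compressive sensing by random convolution," *SIAM J. Imaging Sciences*, vol. 2, 2009.

[11] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[12] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[13] R. Adamczak, D. Chafaï, and P. Wolff, "Circular law for random matrices with exchangeable entries," *Random Structures & Algorithms*, vol. 48, 2016; arXiv:1402.3660.

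[14] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Information Theory*, vol. 57, 2011.

[15] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Computing*, vol. 44, 2015.

[16] M. Talagrand, "Embedding subspaces of $L_1$ into $l_1^N$," *Proc. Amer. Math. Soc.*, vol. 108, 1990.

[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[19] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Applied Mathematics*, vol. 49, 1989.
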